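# Half-planes, Type and the Linearization of Tame Concept Classes

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 46B07, 68Q32, 03C64

**Abstract**

We determine which of the usual concept classes of Learning Theory can be realized by linear functionals on a Banach space whose dual ball is learnable. The classes considered, called tame, include all semialgebraic classes and all sigmoidal networks of fixed architecture. We show that half-planes are the only obstruction: a tame class has a positive margin in a space of nontrivial type if and only if it omits some finite configuration of points and half-planes. In that case it can be represented exactly in a space of type 2. Otherwise, its margin on suitable sets of $n$ points decays like a power of $n$ in every space of nontrivial type.

Key words: type, margin, VC dimension, o-minimal structures

## 1 Introduction

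Linear methods of classification depend on viewing concepts as linear functionals on a Banach space.

**Definition 1.1** *A class $\mathcal F$ of $\{0,1\}$ functions on $\Omega$ is represented in $X$ if there are bounded families $(x_\omega)\subset X$ and $(x_f^*)\subset X^*$ such that $x_f^*(x_\omega)=f(\omega)$. It has margin $\gamma>0$ in $X$ if there are $x_\omega\in B_X$ and $x^*_f\in B_{X^*}$ such that*
$$(2f(\omega)-1)\,x_f^*(x_\omega)\ge\gamma\qquad (f\in\mathcal F,\ \omega\in\Omega).$$

Every class is represented in $\ell_1(\Omega)$, so the definition is of interest only when $B_{X^*}$ is itself learnable. This happens exactly when $X$ has nontrivial type (see [8], [14]).

In [14], Mendelson bounded the empirical $\ell$-norms of two kinds of classes and based a learning rule on these bounds. For the dual ball of a space of type 2 the bound is $T_2(X)$, and for a class of VC dimension $d$ it is $C\sqrt d$. We ask when the second situation is an instance of the first. Which VC classes are learnable because they are linear?

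We answer this question for *tame* classes, those described by the signs of finitely many analytic functions definable in $\mathbb R_{\rm an,exp}$ (Definition 2.5).

Let $H_n$ be the class of half-planes $\{(x,s):s>ax+b\}$ with $(a,b)\in n^{-1}\mathbb Z^2\cap[0,1]^2$, restricted to $n^{-1}\mathbb Z^2\cap([0,1]\times[-1,3])$. We say that $\mathcal F$ *contains* $H_n$ if the points and functions of $H_n$ can be mapped into $\Omega$ and $\mathcal F$ so that all values are preserved. Our main result, Theorem 5.4, states that for a tame class
$$\text{margin in some space of nontrivial type}\iff\text{representation in type 2}\iff\text{some }H_n\text{ is omitted}.$$
These properties are also equivalent to a geometric condition, *flatness*. It requires that on every definable submanifold of $\Omega$, the boundaries of the concepts pass through a generic point in only finitely many directions.

Most earlier results in this direction are negative. Ben-David, Eiron and Simon [3] showed that most classes of bounded VC dimension have small margin in Hilbert space, and half-planes were treated in [1]. Ashlagi, Livni, Moran and Waknine [2] constructed margin problems which are learnable at every scale but embed in no Banach space with a learnable dual ball. On the positive side, representing even the thresholds on a line in type 2 requires a nonreflexive space of type 2. Such a space was found by James [11], and a simpler one by Pisier and Xu [16]. The closest analogue of flatness known to us is the zero curvature condition of Parcet, de la Salle and Tablate [15], which decides, locally near transverse boundary points, whether an idempotent Schur multiplier is bounded on $S_p$.

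The contribution of this paper is the construction of a type 2 space for every flat class. Section 3 extends the Pisier–Xu construction to sections of a family of spaces connected by contractions. Section 4 stratifies a flat class, applies this extension to each stratum, and glues the strata by twisted sums, a notion which goes back to [7].

Section 5 proves the converse. The estimate for half-planes given there adapts the fast Fourier transform argument of Lafforgue [12] to the real line. Estimates of this kind are the analytic input for strong Banach property (T) [17], which Yao [19] has recently established for $SL_3(\mathbb R)$. We include a proof for completeness and claim no priority for that estimate.

## 2 Preliminary Results

Throughout, $g_i$ are independent standard Gaussian variables, and $T_p(X)$ is the best constant in
$$\Big(\mathbb E\big\|\sum g_ix_i\big\|^2\Big)^{1/2}\le T_p(X)\Big(\sum\|x_i\|^p\Big)^{1/p}.$$
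Type passes to subspaces, quotients and ultraproducts, and implies the same inequality for random signs. All moments of the norm of a Gaussian vector are equivalent. In particular, for $2\le r<\infty$, an $\ell_r$-sum of spaces $X_i$ has type 2 constant at most $C(r)\sup T_2(X_i)$.

The constants $c,C,D$ may change from line to line. In Sections 2–4 they never depend on the size of the finite sets involved.

For a probability measure $\mu$ on a finite set $W$ and $f,g\in\{0,1\}^W$, put $d_\mu(f,g)=\mu\{f\ne g\}$. The following facts are the Sauer–Shelah lemma, Haussler's bound [9] and a weak form of the $\varepsilon$-net theorem [10].

**Theorem 2.1** *Let $K\subset\{0,1\}^W$ have VC dimension at most $d$, and let $0<\delta<1$.*

1. *$K$ has at most $(|A|+1)^d$ traces on any $A\subset W$.*
2. *$K$ can be covered by $(C/\delta)^d$ balls of $d_\mu$-radius $\delta$.*
3. *There is $A\subset W$ with $|A|\le C(d)\delta^{-2}$ such that $d_\mu(f,g)\le\delta$ whenever $f,g\in K$ agree on $A$.*

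We also use Dudley's bound [6]. If a centered Gaussian process on a finite set has variances at most $\sigma^2$ and covering numbers $N(\varepsilon)$, then
$$\big(\mathbb E\sup|G_t|^2\big)^{1/2}\le C\int_0^\sigma\sqrt{\log 2N(\varepsilon)}\,d\varepsilon .$$

Our spaces will consist of functions on the class, and will be compared with the following norms.

**Definition 2.2** *For $x:K\to\mathbb R$ and $0<\alpha\le1/2$, let $\|x\|_\alpha$ be the least $\lambda\ge\|x\|_\infty$ for which there is a probability measure $\mu$ on $W$ with*
$$|x(f)-x(g)|\le\lambda\, d_\mu(f,g)^\alpha\qquad(f,g\in K).$$
*A set $A\subset W$ determines $x$ up to $\varepsilon$ if $|x(f)-x(g)|\le\varepsilon$ whenever $f=g$ on $A$.*

**Lemma 2.3** *Let $VC(K)\le d$.*

1. *$\|\cdot\|_\alpha$ is a norm, it increases with $\alpha$, and $\|x\|_{\alpha/2}^2\le2\|x\|_\infty\|x\|_\alpha$. Every $x$ extends to $\{0,1\}^W$ with the same norm.*
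2. *If $\|x\|_\alpha\le1$, then for every $0<\varepsilon<1$ some set of size at most $(2/\varepsilon)^D$ determines $x$ up to $\varepsilon$, where $D=D(\alpha,d)$.*
3. *If $\|x\|_\infty\le1$ and such sets exist for some $D\ge1$, then $\|x\|_{1/(2D+1)}\le4$.*
4. *$\mathbb E\|\sum g_ix_i\|^2_{\alpha/2}\le C(\alpha,d)\sum\|x_i\|_\alpha^2$.*

**Proof:** The triangle inequality follows by averaging the measures, since $t^\alpha$ is concave. The two inequalities in (1) follow from $d_\mu\le1$ and $\min(a,b)\le\sqrt{ab}$. For the extension, truncate McShane's function $\min_{g\in K}(x(g)+\lambda d_\mu(\cdot,g)^\alpha)$ at $\pm\lambda$. Part (2) is Theorem 2.1(3) with $\delta=\varepsilon^{1/\alpha}$.

For (3), take nonempty sets $A_k$ corresponding to $\varepsilon=2^{-k}$, $k\ge1$, and let $\mu$ be the mixture of their uniform measures with weights $2^{-k}$. If $|x(f)-x(g)|>2^{-k}$, then $f\neq g$ on $A_k$, so $d_\mu(f,g)\ge2^{-k(2D+1)}$. For the least such $k$ we have $|x(f)-x(g)|\le4\cdot2^{-k}$.

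For (4), assume that $\sum\|x_i\|_\alpha^2=1$. Put $\mu=\sum\|x_i\|^2_\alpha\mu_i$, where $\mu_i$ is the measure associated with $x_i$. Since $2\alpha\le1$, the process $G=\sum g_ix_i$ satisfies $\mathbb EG(f)^2\le1$ and $\mathbb E|G(f)-G(g)|^2\le d_\mu(f,g)^{2\alpha}$. Let $\Delta_k$ be the maximum of $|G(f)-G(g)|$ over pairs with $d_\mu(f,g)\le2^{-k}$. By the bounds of Haussler and Dudley, $\mathbb E\|G\|_\infty^2\le C$ and $\mathbb E\Delta_k^2\le C(k+1)4^{-k\alpha}$. Finally,
$$\|G\|_{\alpha/2}\le\|G\|_\infty+\sum_{k\ge0}2^{(k+1)\alpha/2}\Delta_k .$$
■

Next, we recall some tame geometry. A set or map is *definable* if it is given by a first order formula in the real field with the exponential function and the analytic functions restricted to compact cubes. By a *cell* we mean a definable connected analytic submanifold which some coordinate projection maps, by an analytic diffeomorphism, onto an open subset of $\mathbb R^e$. We identify the cell with that open set. The following is contained in [4], [5] and [13].

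**Theorem 2.4**

1. *Given finitely many definable sets and maps, there is a finite partition into cells, compatible with the sets, on which the maps are analytic. If the data depend definably on parameters, so do the cells, and their number is bounded.*
2. *For a nonempty definable set $A$, $\dim(\overline A\setminus A)<\dim A$. A definable subset of $\mathbb R^e$ with empty interior is nowhere dense, and one of dimension at most $e-2$ does not disconnect any ball.*
3. *From each member of a definable family of nonempty sets one can definably choose a point which depends only on that set.*
4. *Every definable family of sets has finite VC dimension.*

**Definition 2.5** *A class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ on $\Omega$ is tame if $\Omega\subset\mathbb R^a$ and $\Theta\subset\mathbb R^b$ are definable and $f_\theta(\omega)$ is a fixed function of the signs, in $\{-,0,+\}$, of $h_1(\omega,\theta),\dots,h_s(\omega,\theta)$, where the $h_i$ are definable and analytic on $\mathbb R^a\times\mathbb R^b$.*

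By quantifier elimination every semialgebraic class is tame. So is the class computed by a fixed network with ReLU, logistic, $\tanh$ or Gaussian units and a threshold output.

Let $M\subset\Omega$ be a cell of dimension $e$. For $v=0,1$, let $M_\theta^v$ be the closure in $M$ of the interior in $M$ of $\{f_\theta=v\}$. These two sets cover $M$. Their intersection $\partial_\theta$ is closed and nowhere dense.

A point of $\partial_\theta$ is *smooth* if $\partial_\theta$ is a $C^1$ hypersurface near it. The other points of $\partial_\theta$ form a set of dimension at most $e-2$. At a smooth point, one side of $\partial_\theta$ lies in $M^1_\theta$ and the other in $M^0_\theta$. Let $\mathcal N(\omega)$ be the set of unit normals at $\omega$ pointing into $M^1_\theta$, as $\theta$ ranges over the parameters for which $\omega$ is a smooth point of $\partial_\theta$.

**Definition 2.6** *A tame class is flat if, for every cell $M\subset\Omega$, the set of $\omega\in M$ for which $\mathcal N(\omega)$ is infinite has empty interior in $M$.*

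## 3 Type 2 and Classes Defined by Boxes

Let $I=I_1\times\dots\times I_k$ be a product of finite chains. A *system* over $I$ consists of normed spaces $E_t$, $t\in I$, and contractions $U_{st}:E_s\to E_t$ for $s\le t$, with $U_{tt}={\rm id}$ and $U_{tu}U_{st}=U_{su}$. We omit the indices of $U$.

A *section* is a family $x=(x_t)$ with $x_t\in E_t$. It is *$\beta$-Hölder* if $\|x_t\|\le1$ and there are nondecreasing functions $\varphi_i:I_i\to[0,1]$ such that
$$\|x_t-Ux_s\|\le(\varphi_i(t_i)-\varphi_i(s_i))^\beta$$
whenever $s\le t$ differ only in the $i$-th coordinate.

When $k=1$ and $U$ is the identity, the next lemma is a form of the theorem of Pisier and Xu [16].

**Lemma 3.1** *Let $k\ge1$ and $0<\beta\le1/2$. The sections of every system can be normed so that the following hold, with $C,D$ depending only on $k,\beta$.*

1. *$\sup_t\|x_t\|\le\|x\|$. A family of contractions between two systems which commutes with $U$ induces a contraction on sections.*
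2. *The type 2 constant is at most $C\sup_tT_2(E_t)$.*
3. *Every $\beta$-Hölder section has norm at most $C$.*
4. *If $\|x\|\le1$ and $0<\varepsilon<1$, there are sets $\Gamma_i\subset I_i$, containing $\min I_i$ and of size at most $(2/\varepsilon)^D$, such that $\|x_t-Ux_{\lfloor t\rfloor}\|\le\varepsilon$ for all $t$. Here $\lfloor t\rfloor$ is the largest element of $\prod\Gamma_i$ which is at most $t$.*

**Proof:** Assume first that $k=1$. Put $\alpha=\beta/2$ and
$$v_m(x)^2=2^{-m}\max_{t_1\le\dots\le t_{2^m}}\Big(\|x_{t_1}\|^2+\sum_{i=2}^{2^m}\|x_{t_i}-Ux_{t_{i-1}}\|^2\Big),\qquad\|x\|^2=\sum_{m\ge0}4^{\alpha m}v_m(x)^2 .$$
The series converges because $I$ is finite. Part (1) is clear, since $v_0(x)=\sup\|x_t\|$. For a $\beta$-Hölder section, concavity gives $v_m(x)^2\le2\cdot4^{-\beta m}$, which proves (3).

Given sections $x^1,\dots,x^n$, put $a_m^2=\sum_jv_m(x^j)^2$. Let $t_1$ be the first $t$ with $\sum_j\|x_t^j\|^2>a_m^2$, and let $t_{i+1}$ be the first $t>t_i$ with $\sum_j\|x^j_t-Ux^j_{t_i}\|^2>a_m^2$. By the definition of $v_m$, fewer than $2^m$ points are selected. Put $(P_mx)_t=Ux_{t_i}$, where $t_i$ is the last selected point not exceeding $t$, and $(P_mx)_t=0$ if there is none. Then $P_0=0$ and
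$$\sum_j\|(x^j-P_mx^j)_t\|^2\le a_m^2\qquad(t\in I).\tag{3.1}$$
For a single section of norm at most 1 we have $a_m\le2^{-\alpha m}$. The selected points, together with $\min I$, then give the approximation in (4) with error $2a_m$.

To prove (2), let $G=\sum g_jx^j$ and $G_l=(P_{l+1}-P_l)G$, so that $G=\sum_lG_l$. The points selected for $l$ and $l+1$ cut $I$ into at most $3\cdot2^l$ intervals. On such an interval $J$, the values of $G_l$ are obtained by applying $U$ to its value at the left endpoint. Denote the norm of that value by $\xi_J$. Put $r=2/\alpha$ and $T=\sup T_2(E_t)$. By (3.1),
$$(\mathbb E\xi_J^r)^{1/r}\le CT(a_l+a_{l+1}).$$

A sequence $t_1\le\dots\le t_{2^m}$ enters and leaves each interval at most once, and the increments of $G_l$ within an interval vanish. By Hölder's inequality,
$$v_m(G_l)^2\le4\cdot2^{-m}\min(2^m,3\cdot2^l)^{1-2/r}\Big(\sum_J\xi_J^r\Big)^{2/r}.$$
Hence $(\mathbb Ev_m(G_l)^2)^{1/2}\le CT(a_l+a_{l+1})\min(2^{(l-m)/r},2^{(l-m)/2})$, and
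$$2^{\alpha m}\big(\mathbb Ev_m(G)^2\big)^{1/2}\le CT\sum_l2^{-\alpha|m-l|/2}\,2^{\alpha l}(a_l+a_{l+1}).$$
Young's inequality gives $\mathbb E\|G\|^2\le CT^2\sum_l4^{\alpha l}a_l^2=CT^2\sum_j\|x^j\|^2$.

Now let $k>1$. For $t\in I_1$, let $\tilde E_t$ be the space of sections over $\{t\}\times I_2\times\dots\times I_k$, with the norm for $(k-1,\beta/2)$. By (1), these spaces form a system over $I_1$. Give its sections the norm for $(1,\beta/2)$. Parts (1) and (2) follow by induction.

Let $x$ be $\beta$-Hölder, let $s\le t$ in $I_1$, and put $\delta=\varphi_1(t)-\varphi_1(s)$. The section $x_{(t,\cdot)}-Ux_{(s,\cdot)}$ is bounded by $\delta^\beta$ and is twice a $\beta$-Hölder section. It is therefore $2\delta^{\beta/2}$ times a $\beta/2$-Hölder section, and its norm in $\tilde E_t$ is at most $C\delta^{\beta/2}$. Since also $\|x_{(t,\cdot)}\|\le C$, part (3) follows.

For (4), choose $\Gamma_1$ with error $\varepsilon/2$. For each $s\in\Gamma_1$, choose sets for $x_{(s,\cdot)}$ with error $\varepsilon/4$, and take their unions over $s$. By the triangle inequality, enlarging the sets at most doubles the error.

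■

A *box* is a product of arbitrary intervals. An *$N$-grid* is a partition of $\mathbb R^m$ into boxes obtained by dividing each axis into at most $N$ intervals. A set $S\subset\mathbb R^m$ is *$N$-simple* if $S\cap Q$ has at most $N$ connected components for every box $Q$. A set $P\subset S$ is *$N$-regular* if, for every box $Q$ of some $N$-grid, $P\cap Q$ is a union of components of $S\cap Q$.

Components split and merge as a box varies. This is why we allowed noninvertible maps $U$.

**Theorem 3.2** *Let $S\subset\mathbb R^m$ be $N$-simple, let $W\subset S$ be finite, and let $K\subset\{0,1\}^W$ consist of traces of $N$-regular sets. For every $0<\beta\le1/2$ there is a normed space $Y=(\mathbb R^K,\|\cdot\|_Y)$ with $T_2(Y)\le C$ and*
$$c\|x\|_\alpha\le\|x\|_Y\le C\|x\|_\beta ,$$
*where $\alpha,c,C>0$ depend only on $m,N,\beta$.*

**Proof:** Fix a regular set and a grid for each $f\in K$. For each axis and each of its two directions, consider the open or closed half-spaces which bound the boxes of these grids, together with $\emptyset$ and $\mathbb R^m$. This gives $2m$ finite chains under inclusion.

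Put $J=2(2N)^m$, and let $I$ be the product of $J$ copies of each chain. An index $t\in I$ describes $J$ boxes $Q_1(t),\dots,Q_J(t)$, which increase with $t$. Let $\Pi(t)$ be the set of tuples $(P_1,\dots,P_J)$ in which $P_j$ is a union of components of $S\cap Q_j(t)$.

For $s\le t$, intersecting $P_j$ with $Q_j(s)$ maps $\Pi(t)$ to $\Pi(s)$. Composition with these maps makes $E_t=\ell_\infty(\Pi(t))$ a system. Since $\dim E_t\le2^{NJ}$, its type 2 constants are bounded.

A function $\tilde x$ on the subsets of $W$ defines a section
$$(\Phi\tilde x)_t(P_1,\dots,P_J)=\tilde x\big((P_1\triangle\cdots\triangle P_J)\cap W\big).$$
Let $\|x\|_Y$ be the infimum of the norm of $\Phi\tilde x$ from Lemma 3.1, over all extensions $\tilde x$ of $x$. This is a quotient of a subspace norm, so $T_2(Y)\le C$.

If $\|x\|_\beta\le1$, take the extension from Lemma 2.3(1), with its measure $\mu$. Replacing one half-space $H$ by $H'\subset H$ changes the sets $P_j$ only within $H\setminus H'$. Thus $\Phi\tilde x$ is $\beta$-Hölder with $\varphi_i(H)=\mu(H)$, and $\|x\|_Y\le C$.

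Conversely, suppose that $\|\Phi\tilde x\|\le1$, so that $\|x\|_\infty\le1$. Take the sets $\Gamma_i$ of Lemma 3.1(4) and the grid generated by all their half-spaces. For each box $Q$ of this grid, choose a point of $W$ in every component of $S\cap Q$ which meets $W$. The set $A$ of chosen points has size at most $(2/\varepsilon)^D$.

Let $f,g\in K$ agree on $A$. Choose $t$ so that it lists the boxes of the common refinement of their grids twice, padded with empty boxes. Let $P$ be the list of the parts of the regular set of $f$ in these boxes. Let $P'$ be the corresponding list for the symmetric difference of the two regular sets. Then $(P,\emptyset)$ and $(P,P')$ belong to $\Pi(t)$, and $(\Phi\tilde x)_t$ takes the values $x(f)$ and $x(g)$ at them.

Each $P_j'$ misses $A$, and each $Q_j(\lfloor t\rfloor)$ is a union of boxes of the new grid. If $P_j'\cap Q_j(\lfloor t\rfloor)$ contained a point of $W$, it would contain the whole corresponding component, and hence a point of $A$. So it misses $W$.

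Therefore $U(\Phi\tilde x)_{\lfloor t\rfloor}$ takes equal values at the two tuples, and $|x(f)-x(g)|\le2\varepsilon$. Lemma 2.3(3) completes the proof.

■

## 4 Type 2 and Flat Classes

In this section $\mathcal F$ is a flat tame class, and constants may depend on $\mathcal F$. We first show that, away from their discontinuities, its members are regular sets in suitable coordinates.

**Lemma 4.1** *Consider a definable family of partitions of $\Omega$ into a bounded number of parts. There are $m,N$ such that, for each of these partitions, there is an injection $\iota:\Omega\to\mathbb R^m$ with $N$-simple image and with the following property. For every $\theta$ there is an $N$-regular set $P_\theta\subset\iota(\Omega)$ such that $f_\theta(\omega)=1_{P_\theta}(\iota\omega)$ whenever $f_\theta$ is constant near $\omega$ on the part containing $\omega$.*

**Proof:** Call a cell $M$ *prepared* if there is a definable analytic map $u:M\to\mathbb R^k$ with the following property: for every $\theta$ there is a grid of bounded size such that the indicator of $M^1_\theta$ is locally constant on $u^{-1}(Q)$ for each of its boxes $Q$. Points are prepared. We show that every cell $M\subset\Omega$ of dimension $e\ge1$ splits into finitely many prepared open subcells and a set of smaller dimension. To *shrink* $M$ will mean to discard a definable set of smaller dimension and pass to each of finitely many remaining open cells.

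By flatness we may shrink $M$ so that $\mathcal N(\omega)=\{\nu_1(\omega),\dots,\nu_k(\omega)\}$, where the $\nu_l$ are analytic and distinct at every point. By continuity, each component of the smooth part of $\partial_\theta$ is everywhere normal to a single $\nu_l$. Thus through every $\omega$ there passes a germ $\Lambda_l(\omega)$ of a hypersurface normal to $\nu_l$. This germ is unique and analytic: when it is written as a graph, its restrictions to rays solve an analytic ordinary differential equation.

Let $h_\theta$ be the product of those $h_i(\cdot,\theta)$ which do not vanish identically on $M$. It vanishes on $\partial_\theta$, and on no open subset of $M$. The sets
$$\Theta_l(\omega)=\{\theta:h_\theta\text{ vanishes on }\Lambda_l(\omega)\}$$
are nonempty and form a definable family. By the identity theorem, $\Theta_l$ is constant along every connected hypersurface normal to $\nu_l$. Choose $\theta_l(\omega)\in\Theta_l(\omega)$ by Theorem 2.4(3). Since $h_{\theta_l(\omega)}(\omega)=0$, the map $\theta_l$ is constant on no open set.

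Shrink $M$ so that each $\theta_l$ is analytic, and let $u_l$ be a nonconstant coordinate of it. Shrink again so that every subfamily of $u=(u_1,\dots,u_k)$ has constant rank.

Fix $\theta$. The smooth part of $\partial_\theta$ has a bounded number of components, and each lies in a level set of some $u_l$. Let $V$ be the union of these level sets. It is closed and nowhere dense. The set $\partial_\theta\setminus V$ has dimension at most $e-2$, while $\partial_\theta$ disconnects every ball in $M$ which it meets. Hence $\partial_\theta\subset V$.

Take the grid whose intervals are the chosen levels and the gaps between them. Given $\omega\in M$, let $u'$ be the subfamily of those $u_l$ which take a chosen level at $\omega$. By the constant rank theorem there are coordinates $(y,z)$ on a cube around $\omega$ in which $u'$ is an injective function of $y$ alone.

If the cube is small, $V$ meets it in a union of slices $\{y={\rm const}\}$. Every other slice is connected and misses $\partial_\theta$, so $M_\theta^1\setminus V$ is a union of slices in the cube. The same is true of its closure, which is $M^1_\theta$. Near $\omega$, the preimage of the box containing $u(\omega)$ is a single slice. Thus $M$ is prepared.

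By induction on the dimension, the given partition has a refinement into prepared cells $M_1,\dots,M_q$. For $\omega\in M_i$ put $\iota(\omega)=(i,u(\omega),\omega)$, padding $u$ with zeros, and let $P_\theta=\iota(\bigcup_i(M_i)^1_\theta)$. All the steps are definable in the parameters of the partition. By Theorem 2.4(1), the numbers of cells, levels and components of $\iota(\Omega)\cap Q$ are uniformly bounded.

■

Lemma 4.1 says nothing about pairs $(\omega,\theta)$ at which some $h_i$ happens to vanish. For the class of lines in the plane, these pairs carry all the information. We handle them by stratifying the parameters.

Put $Z(\omega,i)=\{\theta\in\Theta:h_i(\omega,\theta)=0\}$, and fix a nonempty finite set $\Omega_0\subset\Omega$. A *variety* is an intersection of sets $Z(\omega,i)$ with $\omega\in\Omega_0$, the empty intersection being $\Theta$. The *depth* of a variety $L$ is the largest $j$ for which there is a chain of varieties $\Theta=L_0\supsetneq\dots\supsetneq L_j=L$. Let $L(\theta)$ be the smallest variety containing $\theta$.

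Let $W=\Omega_0\cup(\Omega_0\times\{1,\dots,s\})$. Extend $f_\theta$ to $W$ by giving it the value $1_{Z(\omega,i)}(\theta)$ at $(\omega,i)$, and let $K\subset\{0,1\}^W$ be the resulting class. Its VC dimension is bounded by Theorem 2.4(4). The extended function determines $L(\theta)$, so $K$ is partitioned into sets $K_L$. Let $K_{\le j}$ and $K_{<j}$ be the unions of the $K_L$ of the indicated depths.

**Lemma 4.2** *There are constants $n,D,m,N$, independent of $\Omega_0$, such that:*

1. *Every variety has depth at most $n$ and is an intersection of at most $n$ sets $Z(\omega,i)$ with $\omega\in\Omega_0$.*
2. *For $A\subset W$ and $j\le n$, there are at most $(|A|+2)^D$ varieties $L$ of depth $j$ for which some $f\in K_L$ agrees on $A$ with no member of $K_{<j}$.*
3. *For every $L$, the members of $K_L$ coincide off $\Omega_0$. After an injection of $\Omega_0$ into an $N$-simple subset of $\mathbb R^m$, their restrictions to $\Omega_0$ are traces of $N$-regular sets.*

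**Proof:** We claim that a subset of $\Theta$ taken from a fixed definable family can decrease only a bounded number of times when it is successively intersected with sets $Z(\omega,i)$. Split it into a bounded number of cells. By analyticity, the first decrease of a cell produces a set of smaller dimension, again in a definable family. The claim follows by induction on the dimension, and it implies (1). In particular, all varieties belong to one definable family, independent of $\Omega_0$.

For (2), partition $\Theta$ according to the signs of $h_i(\omega,\cdot)$, for the points $\omega$ which occur in $A$. By Theorems 2.4(4) and 2.1(1), the number of parts is polynomial in $|A|$. Each part $O$ is relatively open in a variety, and that variety is a union of a bounded number of cells.

Let $\theta\in O$ lie in such a cell $M$, and let $L(M)$ be the smallest variety containing $M$. By analyticity, the points $\theta'$ with $L(\theta')=L(M)$ are dense in $M$. So one of them lies in $O$, and then $f_{\theta'}=f_\theta$ on $A$. If $L(\theta)\ne L(M)$, the depth of $L(M)$ is strictly smaller than that of $L(\theta)$. Thus every variety counted in (2) is one of the $L(M)$.

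For (3), partition $\Omega$ according to the set of $i$ for which $h_i(\omega,\cdot)$ vanishes identically on $L$. These partitions form a definable family. If $L(\theta)=L$ and $\omega\in\Omega_0$, then all the remaining $h_i(\omega,\theta)$ are nonzero. Hence $f_\theta$ is constant near $\omega$ on its part, and Lemma 4.1 applies.

■

**Theorem 4.3** *Every flat tame class is represented in a Banach space of type 2.*

**Proof:** For $\omega\in\Omega_0$ put $e_\omega(f)=f(\omega)$. Note that $\|e_\omega\|_\alpha\le1$ for every $\alpha$. We construct norms $X_j$ on the functions on $K_{\le j}$ such that
$$T_2(X_j)\le C,\qquad\|e_\omega\|_{X_j}\le C,\qquad\|x\|_{\alpha_j}\le C\|x\|_{X_j},\tag{4.1}$$
with $C$ and $\alpha_j\in(0,1/2]$ independent of $\Omega_0$. We start with $X_{-1}=\{0\}$ and $\alpha_{-1}=1/2$.

Suppose that $X_{j-1}$ is given, and put $\alpha=\alpha_{j-1}$. For each variety $L$ of depth $j$, Lemma 4.2(3) and Theorem 3.2 give a space $Y_L$ of functions on $K_L$ with
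$$T_2(Y_L)\le C,\qquad c\|z\|_{\alpha'}\le\|z\|_{Y_L}\le C\|z\|_{\alpha/4}.$$
Let $Y$ be their $\ell_r$-sum, where $r\ge2$ is chosen below. We regard its elements as the functions on $K_{\le j}$ which vanish on $K_{<j}$. We claim that such functions satisfy
$$c\|z\|_{\alpha''}\le\|z\|_Y\le C\|z\|_{\alpha/2}\tag{4.2}$$
for some $\alpha''>0$.

Let $\|z\|_{\alpha/2}\le1$, and let $m_L$ be the maximum of $|z|$ on $K_L$. By Lemma 2.3(2), take a set $A$ which determines $z$ up to $\varepsilon$. A function $f$ with $|z(f)|>\varepsilon$ agrees on $A$ with no member of $K_{<j}$. By Lemma 4.2(2), at most $(2/\varepsilon)^D$ varieties have $m_L>\varepsilon$, with $D\geq 1$. By Lemma 2.3(1), $\|z\|_{Y_L}\le C\sqrt{m_L}$. The choice $r=4D$ gives the right-hand inequality.

Now let $\|z\|_Y\le1$. At most $(C/\varepsilon)^r$ varieties have $m_L>\varepsilon$. For each of them take at most $n$ coordinates $(\omega,i)$ which cut it out, and a set of size $(2/\varepsilon)^D$ which determines $z|_{K_L}$ up to $\varepsilon$. Let $A$ be the union of all these sets, and suppose that $f,g\in K_{\le j}$ agree on $A$.

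If $f\in K_L$ with $m_L>\varepsilon$, then the variety of $g$ is contained in $L$ and has depth at most $j$, so it equals $L$. The same holds with $f$ and $g$ exchanged. In the remaining case $|z(f)|,|z(g)|\le\varepsilon$. Thus $A$ determines $z$ up to $2\varepsilon$, and Lemma 2.3(3) gives the left-hand inequality.

Write $Rx$ for the restriction of $x$ to $K_{<j}$, and define
$$\|x\|_{X_j}=\|Rx\|_{X_{j-1}}+\inf\{\|y\|_\alpha+\|z\|_Y:x=y+z,\ Rz=0\}.$$
The last two conditions of (4.1) hold with $\alpha_j=\min(\alpha,\alpha'')$.

To check the first, take optimal decompositions $x_i=y_i+z_i$ and put $G=\sum g_ix_i$. By Lemma 2.3(1) and the induction hypothesis, $RG$ has an extension $w$ to $K_{\le j}$ with $\|w\|_\alpha\le C\|RG\|_{X_{j-1}}$. Write
$$G=w+\Big(\sum g_iy_i-w\Big)+\sum g_iz_i .$$
The middle term vanishes on $K_{<j}$, so (4.2) applies to it. Therefore
$$\|G\|_{X_j}\le C\|RG\|_{X_{j-1}}+C\Big\|\sum g_iy_i\Big\|_{\alpha/2}+\Big\|\sum g_iz_i\Big\|_Y .$$
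Each term has second moment at most $C\sum\|x_i\|^2_{X_j}$, by the type of $X_{j-1}$, by Lemma 2.3(4) and by the type of $Y$, respectively. This proves (4.1).

In $X_n$, the vectors $e_\omega$ and the evaluations $x\mapsto x(f)$ represent $\mathcal F|_{\Omega_0}$, with bounds independent of $\Omega_0$. An ultraproduct along the directed set of finite subsets of $\Omega$ represents $\mathcal F$.

■

## 5 Half-planes

**Lemma 5.1** *A tame class which is not flat contains $H_n$ for every $n$.*

**Proof:** Suppose that $\mathcal N(\omega)$ is infinite on an open subset of a cell $M\subset\mathbb R^e$. By definable choice and cell decomposition, there are a ball $O\subset M$ and a continuous definable map $\nu$ on $O\times[0,1]$, injective in the second variable, with $\nu(\omega,t)\in\mathcal N(\omega)$.

Fix $\omega_1\in O$, and project the curve $\nu(\omega_1,\cdot)$ onto the plane spanned by two nearby points of it. The directions of the projections contain an arc. Raise the lines of $H_n$ slightly, so that they contain no point of $H_n$, and apply an affine map which brings their inner normals into this arc.

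We obtain points $y_p,z_q\in\mathbb R^e$ and numbers $t_q$ such that $H_n$ is given by the signs of the nonzero numbers $\langle y_p-z_q,\nu(\omega_1,t_q)\rangle$. After decreasing $O$, these signs are unchanged when $\omega_1$ is replaced by any $\omega\in O$, and the absolute values exceed $\eta|y_p-z_q|$ for some $\eta>0$.

For $\omega\in O$ and each $q$ there are $\theta_q(\omega)$ and $r_q(\omega)>0$ with the following property, where $\theta=\theta_q(\omega)$. If $|y|<r_q(\omega)$, then $\omega+y$ lies in $M_\theta^1\setminus\partial_\theta$ when $\langle y,\nu(\omega,t_q)\rangle>\eta|y|$, and in $M_\theta^0\setminus\partial_\theta$ when $\langle y,\nu(\omega,t_q)\rangle<-\eta|y|$. Choose them definably. Then all the $r_q$ are bounded below near some $\omega_0\in O$.

For small $\varepsilon$, take the parameters $\theta_q(\omega_0+\varepsilon z_q)$ and the points $\omega_0+\varepsilon y_p$. Move the points slightly, so that they avoid the nowhere dense sets on which these concepts are discontinuous. This gives a copy of $H_n$.

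■

Next, let $X$ be a complex space of type $p>1$. Put $Y=L_2(\mathbb R;X)$ and $(\tau_sy)(t)=y(t+s)$. In the following two results, constants depend only on $p$ and $T_p(X)$.

**Lemma 5.2** *There are $\eta,\kappa>0$ with the following property. Let $F:[0,1]\to B_Y$ and $G:[0,1]\to B_{Y^*}$ be step functions. If $\lambda\neq0$ and the Fourier transform of each $F(x)$ is supported within $\eta|\lambda|$ of $\lambda$, then*
$$\Big|\int_0^1\!\!\int_0^1\langle\tau_{ax}F(x),G(a)\rangle\,dx\,da\Big|\le C|\lambda|^{-\kappa}.$$

**Proof:** By symmetry assume that $\lambda>0$. We may also assume that $\lambda$ is large. Let $Y_0\subset Y$ consist of the functions with the stated Fourier support. On $Y_0$, the operator $d/dt-i\lambda$ is convolution with a function of $L_1$ norm at most $C\eta\lambda$. Hence, for small $\eta$,
$$\|d/dt\|\le2\lambda,\qquad\tau_s=\exp(s\,d/dt),\qquad\|\tau_{s/\lambda}-e^{is}\|\le C\eta|s|\quad\text{on }Y_0 .$$

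Since $p>1$, there is an integer $q$ such that for random signs $\varepsilon_j$,
$$\mathbb E\Big\|\frac1q\sum_{j=1}^q\varepsilon_jy_j\Big\|^2\le\frac1{64q}\sum_{j=1}^q\|y_j\|^2$$
in $X$, and hence in $Y$. Fix rationally independent $x_1,\dots,x_q\in(0,1)$. By Kronecker's theorem there are $\Lambda\ge1$ and $a_\varepsilon\in[0,\Lambda]$, $\varepsilon\in\{\pm1\}^q$, with $|e^{ia_\varepsilon x_j}-\varepsilon_j|\le1/16$ for all $j$.

Let $\xi$ be uniform on $\{x_j\}$ and let $\zeta$ be uniform on $\{a_\varepsilon\}$. For small $\eta$, the operator
$$(Vy)(\zeta)=\mathbb E_\xi\,\tau_{\zeta\xi/\lambda}\,y(\xi)$$
between the corresponding spaces $L_2(Y_0)$ has norm at most $1/8+1/16+C\eta\Lambda\le1/4$.

Put $R=8\Lambda$, and let $m$ be maximal with $2R^m\le\lambda$. With independent copies of $\xi$ and $\zeta$, define the $[0,1]$-valued variables
$$x'=\lambda^{-1}\sum_{j=1}^mR^j\xi_j,\qquad a'=\sum_{k=1}^mR^{-k}\zeta_k .$$
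Write $a'x'=\sigma+\rho$, where $\sigma$ collects the terms with $j\ge k$.

The operator with kernel $\tau_\sigma$ is a product of $m$ steps. Step $k$ applies $V$ to replace $\xi_k$ by $\zeta_k$, and then translates by $\lambda^{-1}\zeta_k\sum_{j>k}R^{j-k}\xi_j$. Its norm is therefore at most $4^{-m}$.

Expand $\tau_\rho$ as a power series in $\rho=\lambda^{-1}\sum_{j<k}R^{j-k}\xi_j\zeta_k$. Every monomial is a function of the $\xi_j$ times a function of the $\zeta_k$. Hence the operator with kernel $\tau_{a'x'}$ has norm at most $4^{-m}\exp(4m\Lambda/R)\le2^{-m}$.

Finally, extend $F$ and $G$ by zero. The integral in the lemma equals
$$\int_{-1}^1\!\int_{-1}^1\mathbb E\big\langle\tau_{(a+a')(x+x')}F(x+x'),G(a+a')\big\rangle\,dx\,da .$$
For fixed $a,x$, the isometries $\tau_{a(x+x')}$ and $\tau_{a'x}$ can be absorbed into $F$ and $G$. So the modulus of the integral is at most $4\cdot2^{-m}$, and we may take $\kappa=\log2/\log R$.

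■

**Theorem 5.3** *If $H_n$ has margin $\gamma$ in a space of type $p>1$, then $\gamma\le Cn^{-\kappa/2}$.*

**Proof:** Complexify the space and assume that $n\ge3$. For $s\in[-1,3]$, let $F(x)(s)$ be the vector assigned to the grid point nearest to $(x,s)$. For $b\in[0,1]$, let $G(a)(b)$ be the functional assigned to the grid parameter nearest to $(a,b)$. Extend both by zero, and put
$$\phi(t)=\int_0^1\!\!\int_0^1\langle\tau_{ax+t}F(x),G(a)\rangle\,dx\,da .$$
Rounding changes $s-ax-b$ by at most $2/n$. Hence $\phi(3/n)\ge\gamma$ and $\phi(-3/n)\le-\gamma$.

Let $\psi$ be a Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_\lambda(t)=\lambda\psi(\lambda t)$ and $\lambda_k=2^k\sqrt n$. Then
$$F(x)=\psi_{\lambda_0}*F(x)+\sum_{k\ge0}(\psi_{\lambda_{k+1}}-\psi_{\lambda_k})*F(x).$$
The first term contributes to $\phi$ a function with Lipschitz constant at most $C\sqrt n$. By a partition of unity, the $k$-th term of the series is a sum of boundedly many functions to which Lemma 5.2 applies with $|\lambda|\ge\lambda_k$. Thus $2\gamma\le Cn^{-1/2}+C\sum_k\lambda_k^{-\kappa}$.

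■

**Theorem 5.4** *For a tame class $\mathcal F$ the following are equivalent.*

1. *$\mathcal F$ is represented in a Banach space of type 2.*
2. *$\mathcal F$ has a positive margin in a Banach space of nontrivial type.*
3. *For some $n$, $\mathcal F$ does not contain $H_n$.*
4. *$\mathcal F$ is flat.*

*If these conditions fail, then for every $n$ there is a set of at most $n$ points on which the margin of $\mathcal F$ in any space $X$ of type $p>1$ is at most $Cn^{-c}$. Here $c,C>0$ depend only on $p$ and $T_p(X)$.*

**Proof:** To pass from (1) to (2), add one dimension in order to subtract $1/2$, and normalize. The implications (2)⇒(3)⇒(4)⇒(1) are Theorem 5.3, Lemma 5.1 and Theorem 4.3. The last assertion follows from Theorem 5.3, since $H_n$ has $O(n^2)$ points.

■

## 6 Applications to Learning Theory

The estimate on Gelfand numbers in [14, Corollary 3.8] concerns Banach spaces of functions whose point evaluations are uniformly bounded and whose dual has type 2. We can now say which tame classes lie in a ball of such a space.

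**Corollary 6.1** *A tame class is a bounded subset of such a space if and only if it is flat. The same classes are obtained if the dual is only required to have nontrivial type.*

**Proof:** If $\mathcal F$ is flat, take the representation of Theorem 4.3 and let $X$ be the closed span of the $x_\omega$. Then $X^*$ is a space of functions on $\Omega$ with uniformly bounded point evaluations, and $X^{**}$ has type 2. Conversely, a bounded subset of such a function space is represented in its dual by the point evaluations, so Theorem 5.4 applies.

■

**Example:** Let $B\subset\mathbb R^e$ be a semialgebraic convex body. The class of its translates has a positive margin in a space of nontrivial type if and only if $B$ is a polytope.

Indeed, for $M=\mathbb R^e$ the set $\mathcal N(\omega)$ consists of the inner normals at all smooth boundary points of $B$. These points are dense in the boundary, so $\mathcal N(\omega)$ is finite only for a polytope. Conversely, for a polytope and any cell $M$, each $\partial_\theta$ lies in finitely many level sets of fixed linear functions which are nonconstant on $M$. At a generic point, its normal is parallel to the gradient of one of them.

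Thus the unit balls of $\ell_1^e$ and $\ell_\infty^e$ can be linearized, while Euclidean balls with $e\ge2$ cannot. The same argument shows that decision trees of bounded depth with axis-parallel splits are flat.

**Example:** Every class of zero sets $\{\omega:h(\omega,\theta)=0\}$, with $h$ definable and analytic, is flat, because $\partial_\theta$ is always empty. Every tame class whose members have dimension at most one, such as segments or circular arcs, is also flat. So is the class obtained by choosing, semialgebraically, one region in each plane of $\mathbb R^3$, since a two-dimensional cell lies in at most one plane. All these classes are represented in type 2.

Lines and upper half-planes both have VC dimension 2, so [14] bounds their $\ell$-norms by the same constant. Yet lines are represented in type 2, while half-planes have no margin in any space of nontrivial type. For tame classes, whether learnability comes from the geometry of a Banach space is therefore decided by the presence of half-planes. Our proof uses tameness throughout Section 4 and in Lemma 5.1, and we make no such claim for arbitrary VC classes.

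## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, K. Sareen: Communication complexity and discrepancy of halfplanes, Proc. SoCG, 2024.

[2] Y. Ashlagi, R. Livni, S. Moran, T. Waknine: Margin in abstract spaces, arXiv:2603.07221, 2026.

[3] S. Ben-David, N. Eiron, H.U. Simon: Limitations of learning via embeddings in Euclidean half spaces, J. Mach. Learn. Res. 3, 441–461, 2002.

[4] L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] L. van den Dries, C. Miller: On the real exponential field with restricted analytic functions, Israel J. Math. 85, 19–56, 1994.

[6] R.M. Dudley: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1, 290–330, 1967; see also [18].

[7] P. Enflo, J. Lindenstrauss, G. Pisier: On the "three space problem", Math. Scand. 36, 199–210, 1975.

[8] L. Gurvits: A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces, Theoret. Comput. Sci. 261, 81–90, 2001.

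[9] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory A 69, 217–232, 1995.

[10] D. Haussler, E. Welzl: $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2, 127–151, 1987.

[11] R.C. James: Nonreflexive spaces of type 2, Israel J. Math. 30, 1–13, 1978.

[12] V. Lafforgue: Propriété (T) renforcée banachique et transformation de Fourier rapide, J. Topol. Anal. 1, 191–206, 2009.

[13] M.C. Laskowski: Vapnik–Chervonenkis classes of definable sets, J. London Math. Soc. 45, 377–384, 1992.

[14] S. Mendelson: $\ell$-norm and its application to learning theory, Positivity 5, 177–191, 2001.

[15] J. Parcet, M. de la Salle, E. Tablate: The local geometry of idempotent Schur multipliers, Forum Math. Pi 13, 2025.

[16] G. Pisier, Q. Xu: Random series in the real interpolation spaces between the spaces $v_p$, Lecture Notes in Mathematics 1267, 185–209, Springer, 1987.

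[17] M. de la Salle: Strong property (T) for higher rank lattices, Acta Math. 223, 151–193, 2019.

[18] A.W. van der Vaart, J.A. Wellner: *Weak Convergence and Empirical Processes*, Springer, 1996.

[19] J. Yao: Strong Banach property (T) for $SL_3(\mathbb R)$, arXiv:2611.30842, 2026.
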